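# Threshold Policies for Optimal Switching with Finite Reserves: Proofs and a Counterexample for the Brennan–Schwartz Mine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mine of Brennan and Schwartz (1985), which has a finite reserve, fixed opening and closing costs, a maintenance cost and an option to abandon. Its optimal policy is usually postulated to consist of critical prices that depend on the reserve. We take the price to be an exogenous one-dimensional diffusion. Besides regularity and growth conditions, we assume that the cash flow is nondecreasing and, where positive, a concave function of the increasing fundamental solution. If the maintenance cost is less than the interest on the opening cost, we prove that a closed mine is abandoned below one critical price and opened above another. If there is no maintenance cost, and any closing cost is also due on abandonment and exhaustion, we prove that the entire policy is a two-threshold rule. Its opening price is then smooth in the reserve and is found from a smallest linear majorant. For larger maintenance costs the postulate can fail, even for geometric Brownian motion: it can be optimal to open at one price and to stay closed at a higher one.

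## 1 Introduction

Optimal switching entered economics through the problem of running a mine. The owner watches the price of a commodity, pays a fixed cost to start or to stop extraction, and may give up the mine altogether. The deposit is finite, so each unit sold today is a unit that cannot be sold later. Brennan and Schwartz (1985) formulated this problem and postulated that it is solved by three critical prices, for abandoning, closing and opening, each a function of the remaining reserve. They then computed these prices numerically.

The rigorous solutions obtained since then concern models with one state variable. These include Dixit (1989), Lumley and Zervos (2001), Ly Vath and Pham (2007), Zervos, Oliveira and Duckworth (2018), and Xia and Yao (2026). Brekke and Øksendal (1994) keep a reserve but let it decay exponentially, so that it merges with the price. Egami (2007) and Bayraktar and Egami (2010) treat general one-dimensional diffusions through smallest majorants in a transformed space, following Dayanik and Karatzas (2003). For a finite reserve, Mason (2001) studies the critical prices, Kharroubi (2014) gives a viscosity characterization of the value, and Hinz, Tarnopolskaya and Yee (2016) give numerical methods. We know of no earlier proof, and no counterexample, for the threshold form of the opening decision with a finite reserve and fixed costs.

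The usual argument for thresholds shows that the difference of the two value functions solves a double obstacle problem with a monotone source term. With a finite reserve, that source term contains the unknown marginal value of the reserve, and the argument no longer applies.

Write $\alpha$ for the discount rate and $L,C,M$ for the opening, closing and maintenance costs. We work under Assumption 2.1, which covers a linear cash flow with Ornstein–Uhlenbeck, square-root or geometric Brownian prices (the last with drift below $\alpha$). We prove the following.

1. If $M<\alpha L$, the abandonment and opening thresholds postulated for the closed mine are optimal, for every reserve and every $C\ge0$ (Theorem 2.1).
2. If $M=0$, and any closing cost is also paid on abandonment and exhaustion, the whole policy is a two-threshold rule. The opening price is smooth in the reserve, and the thresholds satisfy Volterra equations (Theorem 2.2 and Corollary 2.1).
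3. If $M>\alpha L$, the opening region can be disconnected, already for a geometric Brownian price and a linear cash flow (Theorem 3.1).

The starting point is Egami's picture of the value of a closed facility as a straight line in a transformed space. We follow the intercept of the tangent line to the value of the *open* mine in such a space, and prove that its positive part is monotone in the price. This property plays a role like that of $K$-convexity and quasi-convexity in the inventory theory of Scarf (1960) and Veinott (1966). The proof uses the classical Darboux factorization and a two-point maximum principle of the kind used for preservation of convexity (see Janson and Tysk (2004)). The additional ingredient is a bound on the marginal value of the reserve by a perpetual option.

Section 2 sets up the problem and proves the positive results. Section 3 contains examples and the counterexample. Section 4 discusses the open mine with free abandonment and what remains unresolved. The standard facts that we use are stated in the Appendix.

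## 2 Optimal Switching Problems with Finite Reserves

Let $W$ be a Brownian motion with its augmented filtration. The price solves
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathcal I=(c,d),$$
where $\mu$ and $\sigma>0$ are $C^\infty$ on $\mathcal I$. We assume that $c$ is natural or entrance and that $d$ is natural. Let $\mathcal A=\frac12\sigma^2\partial_x^2+\mu\,\partial_x$ and fix $\alpha>0$. Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $(\mathcal A-\alpha)u=0$. We call $u$ *subharmonic* if $(\alpha-\mathcal A)u\le0$, and *superharmonic* if the reverse inequality holds.

A strategy consists of an abandonment time and a nondecreasing sequence of switching times $\theta_j$ with no finite accumulation point. All of these are stopping times. Put $Z_t=1$ while the mine is open and $Z_t=0$ while it is closed. The reserve is $Q_t=q-\int_0^tZ_s\,ds$, and the project ends at the time $T$ of abandonment or exhaustion. Starting in regime $i\in\{0,1\}$, the value is
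$$v_i(x,q)=\sup\ \mathbb E^x\Big[\int_0^Te^{-\alpha t}\big(f(X_t)Z_t-M(1-Z_t)\big)dt-\sum_{\theta_j<T}e^{-\alpha\theta_j}H_j\Big].\tag{2.1}$$
Here $H_j=L>0$ for an opening, $H_j=C\ge0$ for a closing, and $M\ge0$. In particular $v_i(x,0)=0$.

**Assumption 2.1.**

(i) The cash flow $f$ is nondecreasing and locally Lipschitz, $f(d-)=\infty$, and $k\triangleq\sup\{x:f(x)\le0\}$ lies in $\mathcal I$.

(ii) $f/\psi\to0$ at $d$, and $\mathbb E^x\sup_te^{-\alpha t}|f(X_t)|<\infty$ for every $x$.

(iii) On $(k,d)$, $f$ is $C^\infty$ and is a concave function of $\psi$.

This assumption is in force throughout. It allows a kink at the break-even price $k$, such as a proportional tax on positive profits produces.

Let $x_0>k$ be the smallest maximizer of $f/\psi$, and let $\beta^*$ be the maximum. Define
$$V=\beta^*\psi\ \text{ on }(c,x_0],\qquad V=f\ \text{ on }[x_0,d).$$
This is the value of a perpetual option on $f$. It majorizes $f^+$, is bounded near $c$, and is $o(\psi)$ at $d$. By (iii), it is an infimum of functions $A\psi+B$ with $A,B\ge0$, so $e^{-\alpha t}V(X_t)$ is a supermartingale. This process has an integrable supremum, since $V\le f^++f(x_0)$. It tends to zero, since $V=o(\psi)$ and $e^{-\alpha t}\psi(X_t)$ has bounded paths.

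### 2.1 Characterization of switching times

Define the opening region of the closed mine and the stopping region of the open mine by
$$\Gamma_0(q)=\{x:v_0=v_1-L\},\qquad \Gamma_1(q)=\{x:v_1=(v_0-C)^+\}.$$

**Lemma 2.1.**

(a) *Each $v_i$ is nondecreasing in $x$, and*
$$0\le v_i(x,q+h)-v_i(x,q)\le hV(x),\qquad h\ge0.\tag{2.2}$$
*In particular $0\le v_i\le qV$.*

(b) *Each $v_i$ is continuous, and*
$$v_1(x,q)=\sup_{\tau\le q}\mathbb E^x\Big[\int_0^\tau e^{-\alpha t}f(X_t)\,dt+e^{-\alpha\tau}\big(v_0(X_\tau,q-\tau)-C\big)^+\Big],\tag{2.3}$$
$$v_0(x,q)=\sup_{\tau}\mathbb E^x\Big[-\int_0^\tau e^{-\alpha t}M\,dt+e^{-\alpha\tau}\big(v_1(X_\tau,q)-L\big)^+\Big].\tag{2.4}$$

(c) *It is optimal to abandon as soon as the current value is zero, and until then to switch out of regime $i$ whenever $X_t\in\Gamma_i(Q_t)$.*

*Proof.* (a) Monotonicity in $x$ follows by using the same strategy for two initial prices and comparing paths. The lower bound in (2.2) holds because extra reserve can be abandoned.

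For the upper bound, take a strategy for the reserve $q+h$ and abandon once $q$ units have been extracted. Let $T_u$ be the time at which cumulative extraction first exceeds $u$. The expected loss is at most
$$\int_q^{q+h}\mathbb E^x\big[e^{-\alpha T_u}f^+(X_{T_u});\,T_u<\infty\big]\,du\le hV(x).$$

(b) Let $x,x'$ lie in a compact interval. Let $\tau$ be the first time that $X$ hits $x'$ or leaves a fixed larger compact interval. Then $\mathbb E^x\tau+\mathbb P^x(X_\tau\ne x')=O(|x-x'|)$.

Stay in the initial regime until $\tau$ or exhaustion. If $X_\tau=x'$, round the reserve down to a fine grid and follow a nearly optimal strategy; otherwise abandon. By (2.2), this gives $v_i(x,q)\ge v_i(x',q)-O(|x-x'|)$, locally uniformly in $q$. Hence $v_i$ is locally Lipschitz.

Equations (2.3) and (2.4) are the dynamic programming principle. Conditioning at the first intervention gives "$\le$". For "$\ge$", after switching at $\tau$, wait until $X$ hits a fine countable grid and round the reserve down. Then use a nearly optimal strategy for each of the countably many resulting states. Continuity and dominated convergence, using Assumption 2.1(ii), allow the mesh to tend to zero.

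(c) By (A3), the value equals the expected payoff of this strategy up to its $n$th intervention, plus the expected discounted value there. The expected revenue and the latter term are each at most $qV(x)$. So the expected discounted opening costs are bounded in $n$. As $L>0$, the interventions do not accumulate. The remaining value then tends to zero by dominated convergence. ∎

By (A3), on the open set $\mathbf C_1=\{(x,q):q>0,\ x\notin\Gamma_1(q)\}$ we have
$$\partial_qv_1=(\mathcal A-\alpha)v_1+f,\tag{2.5}$$
and $v_1$ is $C^\infty$ on $\mathbf C_1\cap\{x>k\}$. Likewise $(\alpha-\mathcal A)v_0=-M$ wherever $v_0>0$ and $x\notin\Gamma_0(q)$.

**Lemma 2.2.** *The functions $v_i(\cdot,q)$ are locally $C^{1,1}$, locally uniformly in $q$, and $\partial_xv_i$ is jointly continuous. For each $q$, the functions $z_i\triangleq(\alpha-\mathcal A)v_i$ satisfy, for almost every $x$,*
$$f-V\le z_1\le f^+,\qquad -M\le z_0\le f^+,\qquad z_0\le0\ \text{ off }\Gamma_0(q).\tag{2.6}$$

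*Proof.* Fix $q>0$. We verify the inequalities for $C^2$ test functions $\chi$.

Suppose that $\chi$ touches $v_1(\cdot,q)$ from below at $x$. By (2.2) and the supermartingale property in (A3), for small stopping times $\tau$,
$$\chi(x)\ge\mathbb E^x\Big[\int_0^\tau e^{-\alpha t}f(X_t)\,dt+e^{-\alpha\tau}\big(\chi(X_\tau)-\tau V(X_\tau)\big)\Big].$$
Itô's formula gives $(\alpha-\mathcal A)\chi(x)\ge f(x)-V(x)$. The bound $z_0\ge-M$ follows in the same way.

Now let $\chi$ touch from above at $x$. If the value function vanishes at $x$, then $\chi$ has a zero minimum there, so $(\alpha-\mathcal A)\chi(x)\le0$. Together with the equation for $v_0$, this proves $z_0\le0$ off $\Gamma_0(q)$.

For $v_1$ at a point of $\mathbf C_1$, equations (2.2) and (2.5) give $(\alpha-\mathcal A)\chi\le f$. If $v_1=v_0-C$ at $x$, then $x\notin\Gamma_0(q)$ and $\chi+C$ touches $v_0$ from above. Hence $(\alpha-\mathcal A)\chi\le0$ there. This proves $z_1\le f^+$.

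Finally, if $\chi$ touches $v_0$ from above at a point of $\Gamma_0(q)$, then $\chi+L$ touches $v_1$ from above. This gives $z_0\le f^+$.

The $C^{1,1}$ bounds follow from (A4). Joint continuity of $\partial_xv_i$ follows from these bounds and the continuity of $v_i$. ∎

### 2.2 Characterization of the value functions

Put $\rho=\psi/\psi'$ and
$$Du\triangleq u-\rho u'.$$
If $u$ is drawn as a function of $\psi$, then $Du$ is the intercept of its tangent line. Thus $Du$ is nondecreasing exactly when $u$ is a concave function of $\psi$. Moreover
$$(u/\psi)'=-\psi'\,Du/\psi^2.\tag{2.7}$$
By Assumption 2.1(iii), $Df$ is nondecreasing on $(k,d)$. It vanishes at $x_0$.

Let $S$ be the scale function, $n=\psi'/S'$ and $\kappa=\sigma^2/(2\rho)$. Then $n$ and $n'$ are positive, and $n(d-)=\infty$. Differentiating $nDu=(u\psi'-u'\psi)/S'$ gives
$$(nDu)'=\frac{n'}{\alpha}(\alpha-\mathcal A)u,\qquad\text{that is,}\qquad(\alpha-\mathcal A)u=\alpha Du+\kappa\,(Du)'.\tag{2.8}$$
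Applying $D$ to the second identity yields
$$D(\alpha-\mathcal A)u=(\alpha-\hat{\mathcal A})Du,\qquad \hat{\mathcal A}\triangleq\tfrac12\sigma^2\partial_x^2+(\alpha\rho+\rho\kappa'-\kappa)\,\partial_x.\tag{2.9}$$

We write $y=Dv_1$. This function is continuous, vanishes at $q=0$, and satisfies
$$\partial_qy=(\hat{\mathcal A}-\alpha)y+Df\qquad\text{on }\mathbf C_1\cap\{x>k\}.\tag{2.10}$$

**Lemma 2.3.** *Let $q>0$.*

(a) *$y\le0$ on $(c,k]$, and $ny$ is nondecreasing on $[x_0,d)$.*

(b) *$\Gamma_1(q)\subset(c,x_0]$.*

(c) *If $x\in\Gamma_1(q)$ and $y(x,q)>0$, there is $\hat x\in(k,x)$ with $y(\hat x,q)\ge y(x,q)+L$.*

(d) *There is a smooth $\Lambda\ge1$, independent of $q$, and a constant $\nu>0$ such that $\Lambda=1$ on $(c,x_0]$, $\Lambda(d-)=\infty$ and $(\hat{\mathcal A}-\alpha)\Lambda\le\nu\Lambda$. Moreover $y^+/\Lambda\to0$ at $d$, uniformly in $q$.*

*Proof.* (a) By (2.6), $v_1$ is subharmonic on $(c,k)$. It is bounded there, so (A2) and (2.7) give the first claim. On $[x_0,d)$ we have $z_1\ge f-V=0$, and (2.8) gives the second.

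(b) Note that $v_1>0$ wherever $f>0$. So at a point $x\in\Gamma_1(q)\cap(x_0,d)$ we have $v_1=v_0-C$, and $z_0=-M$ nearby. The nonnegative function $v_1-v_0+C$ is superharmonic near $x$ and vanishes at $x$. It therefore vanishes near $x$.

Thus $\Gamma_1(q)\cap(x_0,d)$ is open and closed in $(x_0,d)$. If it were nonempty, $v_0$ would be subharmonic on $(x_0,d)$. Since $v_0$ is positive, nondecreasing and $o(\psi)$ there, this contradicts (A2).

(c) By (a), $x>k$, so $v_1(x,q)>0$. Hence $v_1-v_0+C$ has a zero minimum at $x$, and $Dv_0(x)=y(x)+C>0$.

If $\Gamma_0(q)$ had no point below $x$, then $v_0$ would be subharmonic on $(c,x)$, and (A2) would give $Dv_0(x)\le0$. So let $\hat x$ be the largest point of $\Gamma_0(q)$ below $x$. By (2.6) and (2.8), $nDv_0$ is nonincreasing on $[\hat x,x]$. As $n$ is increasing, $Dv_0(\hat x)\ge Dv_0(x)$.

The function $v_0-v_1+L$ has a zero minimum at $\hat x$. Therefore $y(\hat x)=Dv_0(\hat x)+L\ge y(x)+L$. Part (a) shows that $\hat x>k$.

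(d) Let $\chi$ be the increasing fundamental solution for the discount rate $\alpha+1$, and put $\Lambda_1=-D\chi$. Since $(\alpha-\mathcal A)\chi=-\chi$, (A2) shows that $\chi/\psi$ is nondecreasing. Hence $\Lambda_1\ge0$ and $f/\chi\to0$ at $d$. By (2.9), $(\hat{\mathcal A}-\alpha)\Lambda_1=\Lambda_1$. By (2.8), (2.6) and (a), for $x>k$,
$$\alpha n(x)\Lambda_1(x)\ge\int_k^x\chi\,dn,\qquad \alpha n(x)y(x,q)\le\int_k^xf\,dn.$$
Since $n$ and $\chi$ tend to infinity at $d$, we get $\Lambda_1\to\infty$ and $y^+/\Lambda_1\to0$, uniformly in $q$. Take any smooth $\Lambda\ge1$ that equals $1$ on $(c,x_0]$ and equals $\Lambda_1$ near $d$. ∎

The next result is the main step. It needs no restriction on $M$ or $C$.

**Proposition 2.1.** *For every $q$, the function $x\mapsto y(x,q)^+$ is nondecreasing. Wherever $y>0$, we have $x\notin\Gamma_1(q)$ and $\partial_xy>0$.*

*Proof.* Fix $\bar q>0$, and take $\varepsilon>0$ with $4\varepsilon e^{\nu\bar q}<L$. Put $\Pi(x,q)=\varepsilon e^{\nu q}\Lambda(x)$, $P=y-\Pi$ and $R=y+\Pi$. On $\mathbf C_1\cap\{x>k\}$, (2.10) and Lemma 2.3(d) give
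$$\partial_qP\le(\hat{\mathcal A}-\alpha)P+Df,\qquad \partial_qR\ge(\hat{\mathcal A}-\alpha)R+Df.\tag{2.11}$$
For $k\le x\le x'<d$ and $0\le q\le\bar q$, define
$$\Theta(x,x',q)=P(x,q)-y(x',q)^+-\Pi(x',q),\qquad \Delta(q)=\Big(\sup_{x,x'}\Theta(x,x',q)\Big)^+.$$
By Lemma 2.3(d), the set $\{\Theta\ge0\}$ is compact. Thus $\Delta$ is continuous, and $\Delta(0)=0$.

We claim that the upper right Dini derivative $\Delta'_+(q)$ is nonpositive whenever $q<\bar q$ and $0<\Delta(q)<L/2$. This implies $\Delta\equiv0$.

Fix such a $q$. No point $x$ with $y(x,q)>0$ lies in $\Gamma_1(q)$. Indeed, Lemma 2.3(b) and (c) would otherwise give
$$\Theta(\hat x,x,q)\ge L-2\varepsilon e^{\nu q}>L/2.$$
So (2.11) holds near every point $(x,q)$ at which $y>0$.

Choose $q_j\downarrow q$ realizing $\Delta'_+(q)$, and choose maximizers $(x_j,x_j')$ of $\Theta(\cdot,\cdot,q_j)$. Along a subsequence they converge to a maximizer $(x,x')$ of $\Theta(\cdot,\cdot,q)$. Since $\Theta>0$ there, we have $P(x,q)>0$ and $k<x<x'$. The function $P(\cdot,q)$ has a local maximum at $x$, so
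$$\partial_qP(x,q)\le-\alpha P(x,q)+Df(x).\tag{2.12}$$

*Case 1: $y(x',q)>0$.* Near $(x,x',q)$ we have $\Theta=P(x,q)-R(x',q)$. Hence $R(\cdot,q)$ has a local minimum at $x'$, and
$$\partial_qR(x',q)\ge-\alpha R(x',q)+Df(x').$$
Also $\Delta(q_j)-\Delta(q)\le\Theta(x_j,x_j',q_j)-\Theta(x_j,x_j',q)$. Dividing by $q_j-q$ and using (2.12), we obtain
$$\Delta'_+(q)\le-\alpha\Delta(q)+Df(x)-Df(x')\le0,$$
because $Df$ is nondecreasing.

*Case 2: $y(x',q)\le0$.* Since $y(x,q)>0$, Lemma 2.3(a) forces $x<x_0$. It also shows that $x''=\min(x',x_0)$ satisfies $y(x'',q)\le0$. We have $x''>x$ and $\Lambda(x'')=1$. Therefore, for large $j$,
$$\Delta(q)\ge\Theta(x_j,x'',q)=P(x_j,q)-\varepsilon e^{\nu q},\qquad \Delta(q_j)\le P(x_j,q_j)-\varepsilon e^{\nu q}.$$
By (2.12), $\Delta'_+(q)\le\partial_qP(x,q)\le Df(x)\le0$, because $k<x<x_0$.

This proves the claim. Letting $\varepsilon\downarrow0$ gives $y(x,q)\le y(x',q)^+$ for $k\le x\le x'$. Together with Lemma 2.3(a), this shows that $y^+$ is nondecreasing. Lemma 2.3(c) then shows that $\{y>0\}\subset\mathbf C_1$.

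Finally, differentiate (2.10) in $x$ on the open set $\{y>0\}$. Since $(Df)'\ge0$, the function $\partial_xy$ is a nonnegative supersolution of a linear parabolic equation. Suppose that it vanishes at some $(x,q)$. By the strong minimum principle (A4), it vanishes on the whole interval $\{y(\cdot,q)>0\}$. This is impossible, because $y$ is zero at the left end of that interval. ∎

### 2.3 Direct method for a solution

We can now read off the switching regions.

**Theorem 2.1 (the closed mine).** *Suppose that $M<\alpha L$. For every $q>0$ there are numbers $c\le s(q)<b(q)<d$ such that*
$$\{x:v_0(x,q)=0\}=(c,s(q)],\qquad\Gamma_0(q)=[b(q),d).$$
*Thus it is optimal for a closed mine to be abandoned when $X\le s(Q)$, to be opened when $X\ge b(Q)$, and to wait otherwise. The function $s$ is nonincreasing, $b(q)>k$, and $\Gamma_1(q)\subset(c,b(q))\cap(c,x_0]$.*

*Proof.* Put $\ell=L-M/\alpha>0$.

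First, $\Gamma_0(q)$ is nonempty. Let $u>k$ and let $\tau_u$ be its hitting time. For $x>u$,
$$v_1(x,q)\ge f(u)\,\mathbb E^x\int_0^{q\wedge\tau_u}e^{-\alpha t}dt,\qquad \mathbb P^x(\tau_u\le q)\le e^{\alpha q}\frac{\varphi(x)}{\varphi(u)}.$$
Since $\varphi(d-)=0$ and $f(d-)=\infty$, it follows that $v_1(d-,q)=\infty$. If $\Gamma_0(q)$ were empty, the optimal stopping time in (2.4) would give $v_0=0$. This contradicts $v_0\ge v_1-L$.

The function $v_0+M/\alpha$ is nonnegative and superharmonic, by (2.6). So (A2) and (2.7) give $Dv_0\ge-M/\alpha$. At every point of $\Gamma_0(q)$ we therefore have
$$y=Dv_0+L\ge\ell>0.$$
Consequently $\Gamma_0(q)\subset(k,d)$, and $b=\min\Gamma_0(q)$ exists. By Proposition 2.1 and (2.8),
$$z_1=\alpha y+\kappa\,\partial_xy\ge\alpha\ell\qquad\text{on }[b,d).\tag{2.13}$$

Suppose that $(b,d)\setminus\Gamma_0(q)$ has a component $J$. On $J$ we have $v_0>v_1-L\ge v_1(b,q)-L\ge0$, so $z_0=-M$. The function $g=v_0-v_1+L$ is positive on $J$, and by (2.13),
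$$(\alpha-\mathcal A)g=\alpha\ell-z_1\le0.$$
But $g$ vanishes at the endpoints of $J$ that lie in $\mathcal I$, and is $o(\psi)$ at $d$. This contradicts (A2). Hence $\Gamma_0(q)=[b,d)$.

By Lemma 2.1(a), $\{v_0(\cdot,q)=0\}$ has the form $(c,s(q)]$ with $s$ nonincreasing. On $[b,d)$, $v_1$ is nondecreasing and is a strictly concave function of $\psi$. Hence $\partial_xv_0(b,q)=\partial_xv_1(b,q)>0$. Since $v_0\ge0$, this implies $v_0(b,q)>0$, so $s<b$.

The assertion about $\Gamma_1$ follows from Proposition 2.1 and Lemma 2.3(b). Optimality follows from Lemma 2.1(c). ∎

When $M=C=0$, abandoning is the same as staying closed forever, and we have a problem with two regimes.

**Theorem 2.2 (two regimes).** *Suppose that $M=C=0$.*

(a) *For every $q>0$ there are numbers $c\le a(q)<b(q)<d$, with $a(q)\le x_0$, such that $\Gamma_1(q)=(c,a(q)]$ and $\Gamma_0(q)=[b(q),d)$. It is optimal to close when $X\le a(Q)$ and to open when $X\ge b(Q)$.*

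(b) *The function $(v_1(\cdot,q)-L)/\psi$ has the unique maximizer $b(q)$. Writing $\beta(q)$ for its maximum, we have*
$$v_0(x,q)=\begin{cases}\beta(q)\psi(x),&x\le b(q),\\ v_1(x,q)-L,&x\ge b(q).\end{cases}$$
*The functions $b$ and $\beta$ are $C^\infty$ on $(0,\infty)$, and $\lambda\triangleq\beta'$ takes values in $[0,\beta^*]$.*

(c) *We have $v_1(x,q)=\psi(x)\int_0^q\lambda(t)\,dt+U(x,q)$, where*
$$U(x,q)=\int_0^qe^{-\alpha t}\,\mathbb E^x\Big[\big(f(X_t)-\lambda(q-t)\psi(X_t)\big)1_{\{X_t>a(q-t)\}}\Big]dt.\tag{2.14}$$
*The functions $a,b,\lambda$ satisfy*
$$U(a(q),q)=0\ \ \text{if }a(q)>c,\qquad U(b(q),q)=L,\qquad\partial_xU(b(q),q)=0.\tag{2.15}$$

*Proof.* Theorem 2.1 applies. Since $v_0(b,q)>0$ and waiting is free, $v_0>0$ everywhere. The hitting time of $b$ is therefore optimal in (2.4) for $x\le b$. This gives $v_0=\beta\psi$ on $(c,b]$, with $\beta=(v_1(b,q)-L)/\psi(b)$.

Hence $Dv_0(b)=0$ and $y(b,q)=L$. By Proposition 2.1, $y<L$ to the left of $b$ and $y>L$ to its right. By (2.7), $b$ is the unique maximizer of $(v_1-L)/\psi$. Near $(b(q),q)$ the function $y$ is smooth and $\partial_xy>0$. The implicit function theorem shows that $b$ is smooth, and so is $\beta$. Further, $\beta'=\partial_qv_1(b,q)/\psi(b)$, which lies in $[0,\beta^*]$ by (2.2). This proves (b).

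Let $x\in\Gamma_1(q)$. Then $x<b$ and $v_1(x,q)=\beta\psi(x)$. By Proposition 2.1, $y\le0$ on all of $(c,x]$, so $v_1/\psi$ is nondecreasing there. It follows that $v_1\le\beta\psi=v_0$ on $(c,x]$. Since $v_1\ge v_0$ always, $(c,x]\subset\Gamma_1(q)$. Together with Theorem 2.1, this proves (a).

For (c), put $U=v_1-\beta\psi$. By (2.2) and Lemma 2.2, $U$ lies in $W^{2,1}_{\infty,\mathrm{loc}}$. It vanishes for $x\le a(q)$, and (2.5) holds for $x>a(q)$. Hence, almost everywhere,
$$\partial_qU-(\mathcal A-\alpha)U=(f-\lambda\psi)1_{\{x>a(q)\}},\qquad U(\cdot,0)=0.$$
Apply the Itô–Krylov formula to $e^{-\alpha t}U(X_t,q-t)$. The localization can be removed because $|U|\le q\beta^*\psi$ and $e^{-\alpha t}\psi(X_t)$ is a martingale. This gives (2.14). Finally, $U\le L$ with equality at $b(q)$, which gives the last two conditions in (2.15). ∎

**Corollary 2.1.** *Consider a mine with cash flow $f_0$, opening cost $L_0>0$ and no maintenance cost. Suppose that a cost $C_0\ge0$ is paid whenever production stops, whether by closing, abandonment or exhaustion. If $f=f_0+\alpha C_0$ satisfies Assumption 2.1, then the policy of Theorem 2.2, for this $f$ and $L=L_0+C_0$, is optimal.*

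*Proof.* For a production run from $\theta$ to $\theta'$,
$$C_0e^{-\alpha\theta'}=C_0e^{-\alpha\theta}-\int_\theta^{\theta'}\alpha C_0e^{-\alpha t}dt.$$
So every strategy has the payoff (2.1) with $M=C=0$, less the constant $C_0$ if the mine is initially open. ∎

**Remark 2.1.** In the coordinate $\psi$, the number $\beta(q)$ is the slope of the smallest linear majorant of $v_1-L$ through the origin. Its derivative determines a shadow price $\lambda(q)\psi(x)$ for the reserve. Equations (2.14) and (2.15) say that, when ore is charged at this price, the best production run exactly pays for its opening cost. Formula (2.14) is an analogue of the early exercise premium representation of American options; see Peskir and Shiryaev (2006). We do not claim that (2.15) has no other solutions.

## 3 Examples

For $f(x)=x-K$ with $K\in\mathcal I$, Assumption 2.1(iii) says that $\psi$ is convex on $(K,d)$.

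**Example 3.1 (geometric Brownian motion).** Let $dX_t=(\alpha-\delta)X_tdt+\sigma X_tdW_t$ with convenience yield $\delta>0$, and let $K>0$. Then $\psi(x)=x^\gamma$ with $\gamma>1$, Assumption 2.1 holds, and $x_0=\gamma K/(\gamma-1)$. With $\Phi$ the standard normal distribution function, (2.14) becomes
$$U(x,q)=\int_0^q\Big[xe^{-\delta t}\Phi(d_1)-Ke^{-\alpha t}\Phi(d_0)-\lambda(q-t)x^\gamma\Phi(d_\gamma)\Big]dt,$$
where
$$d_p=\frac{\log\big(x/a(q-t)\big)+\big(\alpha-\delta+(p-\frac12)\sigma^2\big)t}{\sigma\sqrt t}.$$

**Example 3.2 (mean-reverting prices).** For the Ornstein–Uhlenbeck process $dX_t=\delta(m-X_t)dt+\sigma dW_t$, the function
$$\psi(x)=\int_0^\infty t^{\alpha/\delta-1}\exp\Big(-\frac{t^2}{2}+\frac{\sqrt{2\delta}}{\sigma}(x-m)t\Big)dt$$
is convex. For the square-root process with $2\delta m\ge\sigma^2$, $\psi$ is a Kummer series with positive coefficients and is again convex. Assumption 2.1 holds in both cases.

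In the one-factor model of Schwartz (1997), $\log X$ is an Ornstein–Uhlenbeck process. Then $\psi(x)=g(\log x)$, with $g$ given by the integral above. The ratio $g''/g'$ increases to infinity, so $\psi$ is convex on a half-line. Assumption 2.1 holds whenever $K$ lies in that half-line.

Our last example shows that Theorem 2.1 is false without a restriction on $M$.

**Theorem 3.1 (a disconnected opening region).** *In Example 3.1 take $\alpha=K=1$ and $\delta=0.01$. For every sufficiently small $\sigma>0$ there are $q^*\in(0,1]$ and $L_0>0$ with the following property. For every $L\in(0,L_0]$ and every $C>0$, there are a maintenance cost $M$ and prices $x_1<x_2<x_3$ such that*
$$x_1,x_3\in\Gamma_0(q^*),\qquad x_2\notin\Gamma_0(q^*),\qquad v_0(x_1,q^*)>0.$$

*Proof.* Let
$$u(x,q)=\sup_{\tau\le q}\mathbb E^x\int_0^\tau e^{-t}(X_t-1)\,dt$$
be the value of an open mine that can only be abandoned. By Lemma 2.3(b) and the bound $v_0\le qV$, it equals $v_1$ for $q\le1$ when $C\ge f(x_0)$. So Lemmas 2.1 and 2.2 apply to it. On $\mathcal O=\{u>0\}$ put
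$$G\triangleq(\mathcal A-1)u=\partial_qu-(x-1).$$

(1) *For small $\sigma$, we have $u(x,q)=0$ whenever $x\le0.6$ and $q\le1$.*

Let $N_t=\exp(\sigma W_t-\sigma^2t/2)$, so that $e^{-t}X_t\le xN_t$. There is a constant $c_0$ such that $(r-1.04)^+\le c_0(r-1-\log r)$ for all $r>0$. For every stopping time $\tau\le1$,
$$\mathbb E\int_0^\tau N_t\,dt=\mathbb E[\tau N_\tau]\le1.04\,\mathbb E\tau+\mathbb E(N_\tau-1.04)^+\le\Big(1.04+\frac{c_0\sigma^2}{2}\Big)\mathbb E\tau.$$
For small $\sigma$ this is at most $1.05\,\mathbb E\tau$. On the other hand $\int_0^\tau e^{-t}dt\ge(1-e^{-1})\tau$, and $0.6\times1.05<1-e^{-1}$. The claim follows.

(2) *For small $\sigma$, $G$ attains a maximum $M^*>0.6$ on $\mathcal O\cap\{q\le1\}$.*

Let $\tau^*=\inf\{t:u(X_t,q-t)=0\}$ be the optimal stopping time. Truncating $\tau^*$ at $q-h$ bounds the left derivative of $u$ in $q$ from above. Extending it to $q+h$ on $\{\tau^*=q,\ X_q>1\}$ bounds the right derivative from below. The two bounds agree, so on $\mathcal O$
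$$\partial_qu(x,q)=\mathbb E^x\big[e^{-q}(X_q-1)^+;\ \tau^*=q\big].\tag{3.1}$$
The process does not stop early while $X>1$. Hence, as $\sigma\to0$,
$$G(2,1)\to2e^{-0.01}-e^{-1}-1>0.61.$$
Fix $\sigma$ so small that step (1) holds and $G(2,1)>0.6$.

For $x\ge x_0$, (2.2) gives $G\le0$. As $q\to0$, (3.1) and step (1) give $G\le(1-x)^++o(1)\le0.4+o(1)$, uniformly for $x\le x_0$.

It remains to let $(x,q)\in\mathcal O\cap\{q\le1\}$ approach a point $(\bar x,\bar q)$ with $\bar q>0$ and $u(\bar x,\bar q)=0$. By monotonicity, $u$ vanishes on $(0,\bar x]\times[0,\bar q]$. So for each $t_0\in(0,\bar q/2)$, once $q$ is close to $\bar q$, the event $\{\tau^*=q\}$ forces $X_t>\bar x$ on $[t_0,\bar q/2]$. Thus
$$\limsup\mathbb P^x(\tau^*=q)\le\mathbb P^{\bar x}\big(X_t\ge\bar x\text{ on }[t_0,\bar q/2]\big).$$
The right side tends to zero as $t_0\downarrow0$. By (3.1), $\partial_qu\to0$, and so $G\to1-\bar x\le0.4$.

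Therefore $G$ attains its maximum $M^*>0.6$ at some $(x_2,q^*)\in\mathcal O$. The boundary limit also provides a compact interval $J\subset(0,x_2)$, of positive length, on which
$$u(\cdot,q^*)>0,\qquad G(\cdot,q^*)\le0.5.$$

(3) *Let $0<\eta<\min(C,0.05)$ and $M=M^*-\eta$. Then, for $q\le1$,*
$$v_1=u,\qquad u-L\le v_0\le u+\eta.\tag{3.2}$$

The lower bounds are immediate. For the upper bounds, note that $(\mathcal A-1)u(\cdot,q)\le M^*$ almost everywhere. Hence $(\mathcal A-1)(u+\eta)\le M$.

Along any strategy, add to the accumulated payoff the discounted value of $u$ while the mine is open, and of $u+\eta$ while it is closed. Between interventions the sum is a local supermartingale. Its undiscounted jump is $-L-\eta$ at an opening, $\eta-C$ at a closing, and nonpositive at abandonment. Since $u\ge0$, localization and Fatou's lemma give the upper bounds.

(4) *Conclusion.* Work at $q=q^*$.

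If $x_2\in\Gamma_0$, the smooth function $u-L$ would touch $v_0$ from below at $x_2$. The inequality $z_0\ge-M$ would then give $M^*+L\le M$, which is false. So $x_2\notin\Gamma_0$.

Take $L_0<\min_Ju$, and let $L,\eta\le L_0$. Then $v_0>0$ on $J$. If $J$ did not meet $\Gamma_0$, we would have on $J$
$$(\mathcal A-1)(v_0-u)=M-G\ge0.05,\qquad|v_0-u|\le L_0.$$
Integrate the first inequality against a fixed nonnegative bump function supported in $J$, and move the derivatives onto that function. This gives a contradiction once $L_0$ is small, with a bound depending only on $J$ and $\sigma$. Hence there is $x_1\in J\cap\Gamma_0$.

Finally, if $\Gamma_0$ had no point above $x_2$, then $v_0$ would be subharmonic on $(x_2,\infty)$. It is also positive, nondecreasing and $o(\psi)$ there, which contradicts (A2). This gives $x_3$. ∎

The economic reason is as follows. Near abandonment the last unit of ore is almost worthless, since it will probably never be extracted. It is then cheaper to produce at a small loss than to pay for maintenance. At a somewhat higher price the ore has value, and it is better to save it for the expected rise in price.

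## 4 Extensions and conclusions

### 4.1 The open mine with free abandonment

In (2.1), abandonment is free while closing costs $C$. When $C>0$, a single critical price cannot describe the open mine if both actions are used at the same reserve.

To see this, suppose that $v_1=0$ and $v_0=C$ at the same price $x$. Both $v_1$ and $v_1-v_0+C$ have a minimum there, so $\partial_xv_0=0$. As $x\notin\Gamma_0(q)$, we also have $\frac12\sigma^2\partial_x^2v_0=\alpha C+M>0$. This contradicts the monotonicity of $v_0$. So the closed sets $\{v_1=0\}$ and $\{v_1=v_0-C\}$ are disjoint, and $\Gamma_1(q)$ is disconnected if both are nonempty.

This effect is known without depletion; see Décamps, Mariotti and Villeneuve (2006), Guerra, Kort, Nunes and Oliveira (2018), and Zervos, Oliveira and Duckworth (2018). It differs from the effect in Theorem 3.1, which concerns the opening decision and comes from the scarcity of the reserve.

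### 4.2 Conclusions

With a finite reserve, the threshold form of the optimal policy follows from one property: the tangent intercept of the open value is increasing wherever it is positive. Under Assumption 2.1, this determines the policy of the closed mine when $M<\alpha L$, and the entire policy in the two-regime model. Theorem 3.1 shows that no such result holds for all maintenance costs.

Three matters remain unresolved.

- We have not characterized the cases with $M\ge\alpha L$ in which the opening region is connected. The copper example of Brennan and Schwartz lies in this range and is not covered by Theorem 2.1.
- Outside the two-regime model, we have not bounded the number of components of the closing region.
- Our proof of (2.2) uses a homogeneous deposit and a price that extraction does not affect. The regime-dependent price dynamics allowed by Egami (2007) would need another argument.

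## Appendix A. Summary of Diffusion and Optimal Stopping Theory

**(A1) Fundamental solutions** (Borodin and Salminen (2002), Chapter II). For the hitting time $\tau_u$, $\mathbb E^xe^{-\alpha\tau_u}$ equals $\psi(x)/\psi(u)$ if $x\le u$, and $\varphi(x)/\varphi(u)$ if $x\ge u$. Under our boundary assumptions, $\varphi(c+)=\psi(d-)=\infty$, $\varphi(d-)=0$, and $\psi'/S'\to\infty$ at $d$. These facts hold for every positive discount rate. Since $d$ is natural, $e^{-\alpha t}\psi(X_t)$ is a martingale (Urusov and Zervos (2017)).

**(A2) Comparison.** Let $u$ be locally $C^{1,1}$. Dynkin's formula on compact intervals and (A1) give the following.

- If $u$ is subharmonic on $(c,x')$ and bounded above near $c$, then $u/\psi$ is nondecreasing on $(c,x']$.
- If $u$ is subharmonic on $(x',d)$ and $u^+=o(\psi)$ at $d$, then $u(x)\le u(x')\varphi(x)/\varphi(x')$ for $x\ge x'$.
- If $u$ is subharmonic on a compact interval and nonpositive at its endpoints, then it is nonpositive on the interval.
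- A nonnegative superharmonic function with an interior zero vanishes near that zero.
- If $u$ is nonnegative and superharmonic on $\mathcal I$, then $u/\psi$ is nonincreasing.

**(A3) Optimal stopping** (Peskir and Shiryaev (2006), Chapters I and III). Consider a Markovian stopping problem with continuous gain and value functions. Suppose that the discounted gain process has an integrable supremum and, in the infinite horizon case, a limit at infinity that is taken as its terminal value. Then the discounted value plus the accumulated reward is a supermartingale. It is a martingale up to the first entrance into the set where value and gain agree, and this entrance time is optimal. Off that set, the value solves the associated linear differential equation classically, and it is smooth where the data are smooth.

**(A4) Regularity** (Friedman (1964); Krylov (1980)). In one dimension, a continuous function satisfying locally bounded upper and lower bounds on $(\alpha-\mathcal A)u$ in the viscosity sense is locally $C^{1,1}$, and the bounds hold almost everywhere. Itô's formula holds for $W^{2,1}_{\infty,\mathrm{loc}}$ functions of a locally nondegenerate diffusion. A nonnegative classical supersolution of a locally uniformly parabolic equation with locally bounded coefficients, if it vanishes at a point of an open set, vanishes on the horizontal segment of that set through the point.
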